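# Elliptic Optimal Control Problems with Rational Data whose Discretizations Converge at No Computable Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control problems for the Poisson equation whose functionals involve the state gradient and whose data are specified by finitely many rational numbers. Finite element discretizations of such problems are known to converge. We show by two examples that no computable rate holds in general.

The first is a convex linear-quadratic problem on the unit cube, with controls in $[-1,1]$, piecewise polynomial coefficients and no state constraints. On uniformly refined meshes the discrete optimal costs converge like $O(h^2)$. The distance from the discrete optimal states to the set of optimal states tends to zero, but is not $O(\omega(h))$ for any computable rate $\omega$. The same holds for a conditional descent method, and no algorithm approximates this set to prescribed accuracy.

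The second is posed on a square, with a nonconvex semialgebraic control set and one integral state constraint that has no Slater point. As the control set varies, the optimal values that occur in $[1,9/8]$ are exactly the left-computable numbers in that interval. For one control set, the error in the optimal value tends to zero but eventually exceeds every computable rate. This holds on all shape regular meshes, for all vanishing feasibility perturbations of size at least $C_0h^2$.

**Keywords.** Optimal control, elliptic equations, relaxed controls, state constraints, finite elements, conditional gradient method, lower bounds, computability.

## 1 Introduction

We consider optimal control problems for the Poisson equation, with bounded controls, in which the cost or a state constraint depends on the state gradient. They belong to the class studied by Chryssoverghi, Coletsos, Geiser and Kokkinis [6], who use linear finite elements for the state and elementwise constant Young measures for the control. Theorems 3.4, 3.5 and 4.1 of [6] identify the accumulation points of discrete optimal controls, of discrete extremals, and of the iterates of a conditional descent method. They give no rate. For simple data one might expect at least a weak one, since compact semialgebraic problems in finite dimensions satisfy Hölder error bounds and can be solved exactly. We show that no computable rate can be added to any of the three theorems, even for piecewise polynomial and semialgebraic data with rational coefficients.

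We first construct a convex least squares problem in three dimensions, without state constraints, whose optimal states no algorithm can approximate (Theorem 3.1). We then construct planar problems with one state constraint, in which only the control set varies, and determine exactly which optimal values they can have (Theorems 4.1 and 5.2). In both constructions the gradient term makes a single scalar state carry out an infinite computation at smaller and smaller scales. Lower bounds for the discretizations follow in Theorems 5.1 and 5.3. Finally, we treat the descent and penalty methods.

For error estimates under second order or growth conditions, see [1], [8]. Arbitrarily slow finite element convergence for rough coefficients is shown in [3]. Noncomputable optimizers and fixed points appear in [18], [16], and noncomputable Dirichlet energies in [4]. In these works the difficulty is built into a data function by an infinite construction. The results of [12] concern the dependence of optimizers on real parameters, and [5], [7] prove undecidability for families of quantum control problems and differential equations. As far as we know, the examples below are the first individual elliptic control problems with semialgebraic rational data that exclude every computable rate. We borrow counter machines and their prime coding from [13], reversibility from [15], simulation by three-dimensional flows from [14], [2], and simulation by one-dimensional maps from [11]. The set used in Theorem 5.3 goes back to [9]; see also [10].

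## 2 The continuous problems and computability

Let $\Omega$ be a square or a cube, and $U\subset\mathbb R^\nu$ a compact set, with first coordinate $u_0$. Let $R$ be the set of *relaxed controls*, that is, weakly measurable maps from $\Omega$ to the probability measures on $U$. The state $y=y_r\in H^1_0(\Omega)$ solves

(2.1) $\quad -\Delta y=\bar r,\qquad \bar r(x):=\int_U u_0\,r(x)(du).$

By elliptic regularity, $y_r\in C^1(\Omega)$ and the states are bounded in $H^2(\Omega)$. The functionals have the form

(2.2) $\quad G_m(r):=\int_\Omega\int_U g_m(x,y,\nabla y,u)\,r(x)(du)\,dx.$

Our integrands are polynomials of degree at most two in $(y,\nabla y,u)$ with bounded coefficients, so the assumptions of [6] hold with $\rho=2$. In particular, $R$ is weak star compact, and $r\mapsto y_r\in H^1_0$ and the $G_m$ are continuous [6, Theorem 2.2]. Distances between functions are taken in $L^2$.

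A *rational piecewise polynomial* equals a polynomial with rational coefficients on each of finitely many convex polyhedra with rational vertices. *Semialgebraic* always means semialgebraic over $\mathbb Q$. By Tarski's theorem [19], a set defined by a first order formula in polynomial inequalities is semialgebraic, and the truth of such sentences is decidable.

We use the following notions.

- A function $\omega:(0,\infty)\to(0,\infty)$ is a *computable rate* if there is a computable sequence of positive rationals $\delta_j$ with $\omega(h)\le 4^{-j}$ for $h\le\delta_j$. Examples are $h^\gamma$ for $\gamma>0$ and reciprocals of iterated logarithms of $1/h$. Positive multiples of computable rates are computable rates.
- A set of functions is *approximable* if some algorithm, given a rational $\delta>0$, returns a rational piecewise polynomial at distance less than $\delta$ from the set.
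- A real number is *left-computable* if it is the limit of a computable nondecreasing sequence of rationals.
- A compact set $Z\subset\mathbb R$ is *effectively closed* if its complement is the union of a computable sequence of open intervals with rational endpoints.

A *counter machine* has finitely many labels, finitely many counters with values in $\mathbb N$, and finitely many rules $(q,i,o,q')$, where $o\in\{+,-,\mathrm z\}$. Such a rule changes the label from $q$ to $q'$. Type $+$ increments counter $i$. Type $-$ requires this counter to be positive and decrements it. Type $\mathrm z$ requires it to be zero and leaves it unchanged. Each rule is thus a partial injection on configurations, and its inverse is again a rule.

The machine is *deterministic* if the rules have disjoint domains, and *reversible* if they also have disjoint ranges. Deterministic machines can execute every algorithm [13].

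Fix disjoint recursively enumerable sets $N_0,N_1\subset\mathbb N$ such that no decidable set contains $N_1$ and misses $N_0$ (see [17]). The following lemma is a form of Morita's theorem [15]. We prove the version needed here.

**Lemma 2.1** There is a reversible two-counter machine with labels $0,1,2,\dots$ such that no rule leaves $0$ or $1$, and the run from $(2,2^m,0)$ reaches label $i$ whenever $m\in N_i$, $i=0,1$.

**Proof.** For $p\ge1$, the rules
$$(\mathrm{in},2,\mathrm z,s_0),\quad (s_j,1,-,s_{j+1}),\quad (s_j,1,\mathrm z,\mathrm{out}_j)\quad(0\le j<p),\quad (s_p,2,+,s_0)$$
are reversible and take $(\mathrm{in},pk+j,0)$ to $(\mathrm{out}_j,0,k)$. Attach to each exit a copy with $p=1$ and the counters exchanged. This gives a reversible block $\mathcal S_p$ taking $(\mathrm{in},pk+j,0)$ to $(\mathrm{out}_j,k,0)$. No rule enters its entry or leaves its exits. We call $\mathrm{out}_j$ port $j$, both in $\mathcal S_p$ and in the inverse block $\mathcal S_p^{-1}$.

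Take a deterministic machine which, started at label $2$ with counters $(m,0,\dots,0)$, reaches the terminal label $i$ if $m\in N_i$. Add two counters. If a label is entered by $p\ge2$ rules, redirect them to the $p$ ports of a new copy of $\mathcal S_p^{-1}$ that acts on the added counters and ends at that label. The machine is now reversible. Hence two rules leaving the same label have types $-,\mathrm z$ on one counter, and two rules entering the same label have types $+,\mathrm z$ on one counter.

Next, store the counters as $\prod p_i^{n_i}$, where the $p_i$ are the primes and $p_1=2$. After each label left by a rule of type $-$ or $\mathrm z$ on counter $i$, attach $\mathcal S_{p_i}$. Before each label entered by a rule of type $+$ or $\mathrm z$ on counter $i$, attach $\mathcal S_{p_i}^{-1}$. Replace each rule $(q,i,o,q')$ by the following jumps, a jump being a zero test of the second counter:

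- for $+$, from $q$ to port $0$ before $q'$;
- for $-$, from port $0$ after $q$ to $q'$;
- for $\mathrm z$, from port $j$ after $q$ to port $j$ before $q'$, for $0<j<p_i$.

Each port is used by at most one jump, so the result is reversible. It simulates the previous machine. ∎

## 3 A convex problem without state constraints

Let $\Omega:=(0,1)^3$ and $U:=[-1,1]$. Problem $P_1$ is to minimize

(3.1) $\quad G_0(r):=\int_\Omega (b\cdot\nabla y+b_0y-e)^2\,dx.$

This functional is convex in $r$, so every extremal control is optimal. Let $\mathcal Y$ be the set of optimal states.

**Theorem 3.1** There exist rational piecewise polynomials $b,b_0,e$ and a rational box $B\subset\Omega$ such that:

(i) The optimal value of Problem $P_1$ is $0$.

(ii) The set $\mathcal Y|_B$ is not approximable. Hence neither is $\mathcal Y$.

(iii) No nonzero affine function satisfies $b\cdot\nabla y+b_0y=0$ on a nonempty open subset of $B$.

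**Proof.** *Step 1: a system of functional equations.* Take the machine of Lemma 2.1. In a plane with coordinates $\xi$, assign to each label $q$ a closed unit square $Q_q$ with integer corners, the squares being at distance at least $2$ from each other. Let $\zeta\in[0,1]^2$ be the local coordinates in $Q_q$, and set $\mu:=(\zeta_1\zeta_2)^2$. The configuration $(q,k,l)$ is represented by the *cell*
$$2^{-k}[3/4,1]\times2^{-l}[3/4,1]\subset Q_q.$$

A rule $\iota=(q,i,o,q')$ defines a diagonal affine map $A_\iota$ from a rectangle $S_\iota\subset Q_q$ into $Q_{q'}$. On $\zeta_i$ it acts by halving $[0,1]$ for type $+$, by doubling $[0,1/2]$ for type $-$, and as the identity of $[3/4,1]$ for type $\mathrm z$. The other coordinate ranges over $[0,1]$ and is unchanged. Thus $A_\iota$ maps the cell of a configuration onto the cell of its successor. By reversibility the $S_\iota$ are pairwise disjoint, and so are their images. Moreover $\mu\circ A_\iota=(\det A_\iota)^2\mu$. Consider the system

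(3.2) $\quad Y\circ A_\iota=(\det A_\iota)^2\,Y\ \text{ on } S_\iota,\qquad Y=0\ \text{ on }Q_0,\qquad Y=\mu\ \text{ on }Q_1.$

It says that $Y/\mu$ is preserved by the rules. If it holds in the interiors of these sets, then following the run from $(2,2^m,0)$ gives

(3.3) $\quad Y=i\mu$ in the interior of the cell of $(2,2^m,0)$, for $m\in N_i$.

System (3.2) has a compactly supported solution in $W^{2,\infty}(\mathbb R^2)$. To see this, let $f(q,k,l)$ be $1$ if the run from $(q,k,l)$ reaches label $1$, and $0$ otherwise. Then $f$ is preserved by every rule, and equals $i$ at label $i=0,1$. Choose a smooth $\gamma$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$, and put $\varphi(t):=\gamma(t)-\gamma(2t)$. Then $\varphi$ vanishes outside $(1/2,3/2)$, and $\sum_{k\ge0}\varphi(2^kt)=1$ on $(0,1]$. In the local coordinates of $Q_q$, set

(3.4) $\quad Y:=(\zeta_1\zeta_2)^2\sum_{k,l\ge0}f(q,k,l)\,\varphi(2^k\zeta_1)\,\varphi(2^l\zeta_2),\qquad \zeta\in[0,3/2]^2,$

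and set $Y:=0$ elsewhere.

The functions $t^2\varphi(2^kt)$ are bounded in $C^2$, tend uniformly to zero, and have supports of bounded overlap. Hence $Y\in W^{2,\infty}$. On $[3/4,1]$ only the index $k=0$ contributes, and on $[0,1/2]$ only indices $k\ge1$ contribute. Therefore (3.2) follows from the invariance of $f$, after a shift of index for types $\pm$.

*Step 2: the coefficients.* There are an integer $L\ge2$ and nondegenerate axis-parallel rectangles $S_\iota(s)$, $0\le s\le L$, that are pairwise disjoint for every $s$ and satisfy
$$S_\iota(s)=S_\iota\ \ (s\le1),\qquad S_\iota(s)=A_\iota S_\iota\ \ (s\ge L-1).$$
Their corners can be taken rational at integer $s$ and affine in between. Indeed, shrink the rectangles to small squares about their centers. Move these one at a time along polygonal paths avoiding the others, first to distant positions and then to the target centers. Then expand them.

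Let $A_\iota(s)$ be the increasing diagonal affine map of $S_\iota$ onto $S_\iota(s)$. Choose smooth cutoffs $\chi_\iota$, equal to $1$ on $S_\iota$, with compact supports whose images under the $A_\iota(s)$ are still disjoint for every $s$. After an integer translation, all these sets, the squares, and the support of (3.4) lie in $\xi_1>L+1$.

For $x\in\mathbb R^3$, define

(3.5) $\quad \xi(x):=(\max(|x_1|,|x_2|),\,x_3),\qquad \psi(x):=(x_1^2-x_2^2)\prod_{j=0}^L(x_2-j).$

In the channel $H:=\{x_1>L,\ 0<x_2<L\}$ we use the coordinates $\xi=(x_1,x_3)$ and $s=x_2$. Define the *rings* and *tubes*
$$T_q:=\{x\notin H:\ \xi(x)\in Q_q\},\qquad T_\iota:=\{x\in H:\ \xi\in S_\iota(s)\}.$$
Up to boundaries, these are disjoint finite unions of rational polyhedra. Each level curve of $\xi$ in a ring is a polygonal path that leaves the channel at $s=L$, goes around the $x_3$-axis, and returns at $s=0$.

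We impose the following conditions on $v:=y/\psi$:

(3.6) $\quad v=q\,\mu(\xi(x))$ on $T_q$, for $q=0,1$;

(3.7) $\quad v$ has zero derivative along the level curves of $\xi$ on $T_q$, for $q\ge2$;

(3.8) $\quad \dfrac{d}{ds}\Big[(\det A_\iota(s))^{-2}\,v(A_\iota(s)\xi,s)\Big]=0$ for $\xi\in S_\iota$.

On each polyhedral piece, this is one linear equation in $y,\nabla y$ whose coefficients are rational functions over $\mathbb Q$. Clearing denominators gives $b\cdot\nabla y+b_0y=e$. Outside the rings and tubes, set $b,b_0,e:=0$.

*Step 3: a solution.* With $Y$ from (3.4), put
$$\hat Y(\xi,s):=\sum_\iota(\det A_\iota(s))^2\,(\chi_\iota Y)(A_\iota(s)^{-1}\xi),\qquad \lambda(s):=\min(1,s,L-s).$$
Let $v:=(1-\lambda)Y+\lambda\hat Y$ in $H$, and $v:=Y(\xi(x))$ elsewhere. On the tubes we have $\hat Y=Y$ for $s\le1$ and, by (3.2), for $s\ge L-1$. Hence $v=\hat Y$ on the tubes, and (3.6)–(3.8) hold.

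The function $v$ is continuous and compactly supported. It is of class $W^{2,\infty}$ on each region cut out by the planes $\{\psi=0\}$. For $y:=\psi v$, the gradient $v\nabla\psi+\psi\nabla v$ is therefore Lipschitz on each region and continuous across the planes. Thus $y\in W^{2,\infty}(\mathbb R^3)$.

Take a rational cube containing the rings, the tubes and the support of $y$ in its interior. Rescale it to the unit cube, and multiply $y$ and $e$ by a positive rational so small that $|\Delta y|\le1$. This proves (i). In the rest of the proof we keep the original scaling.

*Step 4: every optimal state yields a solution of (3.2).* Let $y\in\mathcal Y$. Since $y$ is $C^1$ and has zero cost, (3.6)–(3.8) hold everywhere off the planes $\{\psi=0\}$.

Consider a level curve in the interior of a ring, or a curve $s\mapsto(A_\iota(s)\xi,s)$ with $\xi$ interior to $S_\iota$. It meets the planes transversally, at points $x^*$ where exactly one linear factor of $\psi$ vanishes. By (3.6)–(3.8), $v$ has finite one-sided limits along the curve at $x^*$, so $y(x^*)=0$. The same holds for the neighboring curves. Hence $y$ vanishes on the plane near $x^*$, and $\nabla y(x^*)=\beta\nabla\psi(x^*)$ for some $\beta$. Both one-sided limits of $v=y/\psi$ then equal $\beta$. This argument also applies where a tube joins a ring.

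It follows that $v$ has a constant value $Y(\xi)$ along each interior level curve of a ring. By (3.6) and (3.8), this $Y$ satisfies (3.2) in the interiors, and hence (3.3).

*Step 5: conclusion.* Let
$$B:=\{x:\ (x_1,x_3)\in Q_2,\ -1\le x_2\le-1/2\},$$
and let $B_m$ be the part of $B$ over the cell of $(2,2^m,0)$. The number $\eta_m:=\|\psi\mu\|_{L^2(B_m)}$ is positive, and $\eta_m^2$ is a rational computable from $m$. By (3.3), every $y\in\mathcal Y$ satisfies $\|y\|_{L^2(B_m)}=i\eta_m$ for $m\in N_i$.

Suppose that $\mathcal Y|_B$ is approximable. Given $m$, compute $\tilde y$ at distance less than $\eta_m/2$ from it, and test whether $\|\tilde y\|^2_{L^2(B_m)}>\eta_m^2/4$. This comparison of rationals accepts every $m\in N_1$ and rejects every $m\in N_0$, a contradiction. This proves (ii).

On $B$, the homogeneous equation says that $y/\psi$ does not depend on $x_2$. Since $\psi$ has degree $L+3$ in $x_2$, (iii) follows. ∎

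## 4 A nonconvex problem with a state constraint

Let $\Omega:=(-2,2)^2$, $D:=(1,17/16)\times(-1/16,0)$ and $I:=[1,9/8]$. The control set is $U:=[-\kappa,\kappa]\times K$, where $\kappa$ is a positive integer and $K\subset\mathbb R^5$ is nonempty, compact and semialgebraic. Write $u=(u_0,u')$ and $Jy(x):=(x,y(x),\nabla y(x))$. Problem $P_2(U)$ is to minimize

(4.1) $\quad G_0(r):=256\int_D\big(|x|^2-y/2\big)\,dx$

subject to

(4.2) $\quad G_1(r):=\int_\Omega\int_U|Jy(x)-u'|^2\,r(x)(du)\,dx\le0.$

The admissible states are exactly the $y\in H^1_0(\Omega)$ with $|\Delta y|\le\kappa$ and $Jy(x)\in K$ for all $x\in\Omega$. Each is produced by the admissible classical control $(-\Delta y,Jy)$. Let $Z(U)$ be the compact set of costs of admissible controls.

We first realize a given set $Z$ by a recursion. A *branch* consists of:

- a compact interval $I_i\subset[2,\infty)$, possibly a point;
- a continuous nondecreasing semialgebraic map $F_i:I_i\to[2,\infty)$;
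- a closed semialgebraic *guard* $H_i\subset\mathbb R\times I_i$.

A *system* is a finite family of branches whose maps have pairwise disjoint graphs. We say that $\theta\in I$ *survives* if there is an infinite sequence $z_0=2,z_1,\dots$ such that, for each $k$ and some $i=i(k)$,

(4.3) $\quad (2^{-k}\theta,z_k)\in H_i,\qquad z_{k+1}=F_i(z_k).$

**Lemma 4.1** Every effectively closed $Z\subset I$ is the set of survivors of some system.

**Proof.** List rational intervals $(a_n,b_n)$, $n\ge1$, with union $\mathbb R\setminus Z$, each occurring infinitely often. For $M>0$, put
$$W(M):=\Big\{\theta\in I:\ M\theta\in\bigcup_{i\in\mathbb Z}2^i\,(1,3/2)\Big\}.$$
Note that $W(2M)=W(M)$. The intervals in this union have endpoint ratio $3/2$ and the gaps have ratio $4/3$. Both ratios exceed $9/8$.

Since $\log_23$ is irrational, for fixed $n$ the sets $W(5\cdot3^m7^n)$, $m\ge0$, include $I$, the empty set, and initial and final segments of $I$ with dense endpoints. A search therefore finds $m,m'$ with

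(4.4) $\quad I\cap[a_n+\tfrac1n,\,b_n-\tfrac1n]\subset W(5\cdot3^m7^n)\cap W(5\cdot3^{m'}7^n)\subset(a_n,b_n).$

Take a counter machine that runs forever through stages $n=1,2,\dots$. At stage $n$ it finds $m,m'$ and then visits a *marked* label once, with counters $(m,n,0,\dots,0)$ or $(m',n,0,\dots,0)$. This choice is its only nondeterminism.

Assign distinct odd primes to the labels and counters, with $5$ for the marked label and $3,7$ for the first two counters. Let $p$ be the product of these primes. Code a configuration by the prime of its label times the powers of the counter primes, and allow an arbitrary extra power of $2$. Whether rule $\iota$ applies to a code $M$ depends only on $M$ modulo $p$. The rule multiplies $M$ by a fixed positive rational $\alpha_\iota$.

Introduce a mode $\mathsf C$ and, for each rule, a mode $\mathsf B_\iota$. Number the modes $2,3,\dots$, and represent mode number $j$ with content $\xi\in[0,\infty]$ by $z=2j+\xi/(1+\xi)$. Write $\ell$ for the first variable of the guards. The branches are:

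1. $2\mapsto(\mathsf C,M_0-1/M_0)$, where $M_0$ is the initial code.
2. $(\mathsf C,\xi)\mapsto(\mathsf C,\xi-p)$ for $\xi\ge p+1/2$.
3. $(\mathsf C,\xi)\mapsto(\mathsf B_\iota,\alpha_\iota/(j-\xi))$ for $\xi\in[j-1/2,j]$, whenever $1\le j\le p$ and $\iota$ applies to the residue $j$.
4. $(\mathsf B_\iota,\xi)\mapsto(\mathsf C,\xi-1/\xi)$ for $\xi\ge2$. If $\iota$ enters the marked label, this branch has the guard $\ell\xi\ge3/2$.
5. $(\mathsf B_\iota,\xi)\mapsto(\mathsf B_\iota,4\xi)$ for $\xi\ge2$, with the guard $\ell\xi\le1$. This branch exists only if $\iota$ enters the marked label.

The two guards are extended to $\xi=\infty$ by closure, and the other branches are unrestricted. All maps are continuous and nondecreasing in $z$. Distinct branches with the same source and target modes have disjoint domains, so the graphs are disjoint.

Starting from $(\mathsf C,M-1/M)$, branch 2 counts down to $j-1/M$, where $j\equiv M \pmod p$. Branch 3 then recovers $M$ and produces the next code $M'=\alpha_\iota M$. This takes at least $M/p$ steps. At an unmarked label, branch 4 starts the next cycle.

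At the marked label, $\ell\xi$ is $M'\theta$ times a power of $2$, and each use of branch 5 doubles it. The recursion is blocked if $\ell\xi$ falls in $(1,3/2)$, and otherwise continues through branch 4. So it is blocked only if $\theta\in W(M')$. Conversely, if $\theta\in W(M')$ and $\ell\xi\le1$ on arrival, it is blocked. On arrival we have $\ell\xi\le2^{-M/p}\theta\alpha_\iota M$. This is at most $1$ at all sufficiently late stages, because $\alpha_\iota M\ge7^n$.

If $\theta\in Z$, then by (4.4) one of the two choices passes at every stage. If $\theta\in I\setminus Z$, there are arbitrarily late stages at which both choices are blocked. ∎

The next lemma stores $z_k$ as the slope of the state across a spiral on which the state vanishes.

**Lemma 4.2** For every system there is a control set $U$ such that $Z(U)$ is its set of survivors.

**Proof.** *Step 1: the set $K$.* For $x\ne0$ we use the coordinates $\tau:=|x|^2$ and the polar angle $\phi$. Thus
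$$y_\tau=\frac{x\cdot\nabla y}{2\tau},\qquad y_\phi=x_1\partial_2y-x_2\partial_1y.$$
Put $\chi(s):=(1-\cos s)/2$. A *model* is a function

(4.5) $\quad \Phi(\tau,s):=\big(a+(b-a)\chi(s)\big)\big(\tau-\ell(1-\chi(s)/2)\big),\qquad 0\le s\le\pi,$

where $\ell>0$, $(\ell,a)\in H_i$ and $b=F_i(a)$ for some $i$.

A jet $(x,y,\nabla y)$ with $x\neq0$ is *active* if $y_\tau>1$ and $|y|<\tau/4$. It is *modelled* if $(y,y_\tau,y_\phi)=(\Phi,\Phi_\tau,\Phi_s)(\tau,s)$ for some model and some $s\equiv\phi\pmod\pi$. Let $X:=\{x_1\ge0,\ x_2\le0,\ \tau\ge1/2\}$. Define $K$ as the set of jets in $[-\kappa,\kappa]^5$ such that:

(a) if $x\notin X$ and the jet is active, then it is modelled;

(b) if $x\in D$, then $\nabla y=4x$ and $\tau-y/2\in I$.

Since $(\cos s,\sin s)=\pm x/|x|$, the set $K$ is semialgebraic by Tarski's theorem. For an active modelled jet,

(4.6) $\quad \ell(1-\chi(s)/2)=\tau-y/y_\tau\in(3\tau/4,\,5\tau/4).$

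Hence the model parameters stay locally in compact sets, and the modelled jets are relatively closed among the active ones. The hypotheses in (a) and (b) are open conditions, so $K$ is compact.

For $\theta\in I$, define
$$\varrho(k\pi+s):=2^{-k}\theta\,(1-\chi(s)/2),\qquad k\ge0,\quad 0\le s\le\pi,$$
and $\varrho:=\theta$ for $t\le0$. The function $\varrho$ is $C^1$ and nonincreasing, and $\varrho(t+2\pi)\le\frac38\varrho(t)$ for $t\ge-\pi/2$.

*Step 2: survivors are admissible costs.* Let $(z_k)$ satisfy (4.3). Put $z(k\pi+s):=z_k+(z_{k+1}-z_k)\chi(s)$, and $z:=2$ for $t\le0$.

Choose a smooth $\Psi$ supported in $[2/3,4/3]$ such that $\Psi(\sigma)=\sigma-1$ on $[3/4,5/4]$, and such that at every other point $\Psi'\le0$ or $|\Psi|\ge1/4$. Choose a smooth $\gamma$ with $\gamma=0$ for $t\le-1$ and $\gamma=1$ for $t\ge-1/2$. Define

(4.7) $\quad y:=\sum_{t\equiv\phi\ (\mathrm{mod}\ 2\pi)}\gamma(t)\,z(t)\,\varrho(t)\,\Psi\big(\tau/\varrho(t)\big),\qquad y(0):=0.$

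Since $\frac43\cdot\frac38<\frac23$, the terms have disjoint supports. These lie in $\tau\le3/2$. The functions $z$ and $\log\varrho$ are $C^1$ with bounded first and second derivatives, and $z$ is bounded. Hence $|\nabla^jy|\le C|x|^{2-j}$ for $j\le2$, and $y\in W^{2,\infty}$ with a bound depending only on the system. We fix $\kappa\ge2$ so large that $|y|,|\nabla y|,|\Delta y|\le\kappa$ for all such $y$.

On $D$ we have $\tau/\theta\in(3/4,5/4)$, so $y=2(\tau-\theta)$. This gives (b) and $G_0=\theta$.

An active jet outside $X$ belongs to a term with $t>0$ and has $\Psi'>0$. If $\tau/\varrho\notin[3/4,5/4]$, then $|y|\ge\varrho/2\ge3\tau/8$, which contradicts activity. Hence the jet is that of $z(t)(\tau-\varrho(t))$, which is a model. So (a) holds and $\theta\in Z(U)$.

*Step 3: an admissible state vanishes along the spiral.* Let $y$ be admissible. By (b), $y=2(\tau-\theta)$ on $\bar D$ for some $\theta\in I$, and its cost is $\theta$.

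For $\sigma>0$, let $\Gamma_\sigma$ be the curve $\tau=\sigma\varrho(t)$, $\phi=t$, and let $\eta_\sigma(t)$ be the value of $y/\tau$ along it. The quotient $\ell(1-\chi(s)/2)/\tau$ has zero derivative along $\Gamma_\sigma$ for fixed $\ell$. So at a modelled point, (4.5) gives

(4.8) $\quad y_\tau=(1-\chi)a+\chi b\ge2,\qquad \eta_\sigma'=\eta_\sigma\,(b-a)\chi'/y_\tau.$

The curve $\Gamma_1$ starts at $(\sqrt\theta,0)\in\bar D$, where $y=0$ and $y_\tau=2$. For $t>0$ it avoids $X$, since $\varrho(3\pi/2)\le27/64$. As long as its jets are active, (a) and (4.8) give $|\eta_1'|\le C|\eta_1|$, and hence $y=0$ and $y_\tau\ge2$. These two conditions are closed and imply activity, which is open. They therefore hold for all $t\ge0$.

Let $z(t)$ now denote the value of $y_\tau$ on $\Gamma_1$, and put $z_k:=z(k\pi)$. Then $z_0=2$.

*Step 4: the slopes satisfy (4.3).* Fix $k$ and a nondegenerate compact interval $S\subset(0,\pi)$. We regard all quantities as functions of $s=t-k\pi\in S$.

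For $\sigma>1$ close to $1$, this arc of $\Gamma_\sigma$ avoids $X$, is active, and has $\eta_\sigma>0$. Since $\chi'>0$ on $S$, equations (4.8) determine the model parameters $(a_\sigma,b_\sigma)$ as continuous functions of $s$. They therefore stay on one of the disjoint compact graphs. Along a sequence $\sigma\downarrow1$, it is the graph of the same $F_i$.

The map $a\mapsto(1-\chi)a+\chi F_i(a)$ has an inverse with Lipschitz constant at most $1/(1-\chi)$. As $y_\tau$ on $\Gamma_\sigma$ converges uniformly to $z$, the functions $a_\sigma,b_\sigma$ converge uniformly to continuous functions $a$ and $b=F_i(a)$. By (4.6), the parameter $\ell$ tends to $2^{-k}\theta$. Thus
$$(2^{-k}\theta,a(s))\in H_i,\qquad z=(1-\chi)a+\chi b.$$

Also $\eta_\sigma/(1-1/\sigma)=y/(\tau-\varrho)\to z$ uniformly. Integrating $\eta_\sigma'/\eta_\sigma$ in (4.8) and passing to the limit shows that $z$ is $C^1$ on $S$, with $z'=(b-a)\chi'$. Consequently

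(4.9) $\quad (1-\chi(s'))\big(a(s')-a(s)\big)+\chi(s')\big(b(s')-b(s)\big)$

$\qquad\qquad =z(s')-z(s)-\big(\chi(s')-\chi(s)\big)\big(b(s)-a(s)\big)=o(s'-s).$

The two terms on the left cannot have opposite signs, because $F_i$ is nondecreasing. Hence $a'=0$, and $a,b$ are constant. These constants are determined by $z|_S$, so they do not change as $S$ increases to $(0,\pi)$. Letting $s\to0$ and $s\to\pi$ gives $z_k=a$ and $z_{k+1}=b$. This is (4.3), so $\theta$ survives. ∎

The two lemmas give the following result.

**Theorem 4.1** For every effectively closed $Z\subset I$, there is a control set $U$ of the above form with $Z(U)=Z$.

## 5 Discretizations and speed of convergence

We use the discretization of [6] on shape regular simplicial meshes of size $h^n\to0$. The set $R^n\subset R$ consists of the elementwise constant relaxed controls. The discrete state $y^n$ is the continuous piecewise linear Galerkin solution of (2.1), and $G^n_m$ is (2.2) with $y^n$ in place of $y$. By the *uniform meshes* we mean the nested standard triangulations of the grids with $2^n$ cells per side.

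**Lemma 5.1** Let $r^n\in R^n$ be the elementwise average of $r\in R$. Then $\|y^n_{r^n}-y_r\|_{H^1}\le Ch^n$. For Problem $P_2(U)$ we also have

(5.1) $\quad |G_0^n(r^n)-G_0(r)|\le Ch^n,\qquad \big|G_1^n(r^n)^{1/2}-G_1(r)^{1/2}\big|\le Ch^n.$

The constant depends only on the problem and on the shape regularity.

**Proof.** Let $\Pi$ denote elementwise averaging. The source associated with $r^n$ is $\Pi\bar r$, and $\|\bar r-\Pi\bar r\|_{H^{-1}}\le Ch^n$ by the Poincaré inequality. Together with the $H^2$ bound and Céa's lemma, this gives the state estimate and the estimate for $G_0$.

Both $Jy_r$ and $Jy^n_{r^n}$ are within $Ch^n$ of $\Pi Jy_r$ in $L^2$. The function $|\Pi Jy_r(x)-u'|^2$ is elementwise constant in $x$, so it has the same integral against $r$ and $r^n$. Two applications of Minkowski's inequality give the estimate for $G_1$. ∎

**Theorem 5.1** Take Problem $P_1$ with the data of Theorem 3.1, and the uniform meshes. For each $n$, let $r^n$ be any discrete optimal (equivalently, extremal) control, with state $y^n$. Then $G_0^n(r^n)=O((h^n)^2)$ and $\operatorname{dist}(y^n,\mathcal Y)\to0$. However, for every computable rate $\omega$,

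(5.2) $\quad \limsup_{n\to\infty}\ \operatorname{dist}(y^n,\mathcal Y)/\omega(h^n)=\infty.$

**Proof.** Averaging an optimal control and using Lemma 5.1 gives $\min G_0^n=O((h^n)^2)$. The same lemma, with $r=r^n$, gives $G_0(r^n)\to0$. Compactness of $R$ then yields $\operatorname{dist}(y^n,\mathcal Y)\to0$.

By strict convexity of the squared norm, $b\cdot\nabla y^n+b_0y^n$ is the same for all discrete optimal controls. By Theorem 3.1(iii), so is $y^n|_B$.

In terms of the element means of the control, the discrete problem is a rational convex quadratic program on a box. For a fixed active set, its optimality conditions are rational linear equations and inequalities. A rational solution can therefore be computed, and with it $y^n|_B$. If (5.2) failed, then for any given $\delta$ we could compute an $n$ with $\operatorname{dist}(y^n,\mathcal Y)<\delta$. This contradicts Theorem 3.1(ii). ∎

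We turn to the planar problem. The next theorem shows that Theorem 4.1 cannot be extended to more sets.

**Theorem 5.2** The set $Z(U)$ is always effectively closed, and the optimal value of a feasible Problem $P_2(U)$ is always left-computable. Conversely, every effectively closed subset of $I$ equals some $Z(U)$, and every left-computable number in $I$ is the optimal value of some Problem $P_2(U)$.

**Proof.** Take the constant in (5.1) to be an integer. For rational $\delta>0$, choose the first uniform mesh with $Ch^n\le\delta$ and put
$$Z_\delta:=\{G_0^n(r^n):\ r^n\in R^n,\ G_1^n(r^n)\le\delta^2\}.$$
On each element, the control enters only through the means of $u_0$, $u'$ and $|u'|^2$. By Carathéodory's theorem, eight atoms per element suffice. Hence $Z_\delta$ is a compact semialgebraic set, with a description computable from $\delta$.

If $t\in Z(U)$, then $\operatorname{dist}(t,Z_\delta)\le\delta$ by (5.1). Conversely, if this inequality holds for all $\delta$, then (5.1) yields controls with $|G_0-t|\le2\delta$ and $G_1\le4\delta^2$. Compactness gives $t\in Z(U)$.

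The complement of $Z(U)$ is thus the union of the open sets $\{t:\operatorname{dist}(t,Z_\delta)>\delta\}$. Their rational subintervals can be enumerated by Tarski's theorem, so $Z(U)$ is effectively closed.

Suppose $Z(U)\ne\emptyset$, and fix a rational $t_0<\min Z(U)$. A rational $t\ge t_0$ lies below $\min Z(U)$ exactly when finitely many of the enumerated intervals cover $[t_0,t]$. So the minimum is left-computable.

The converse statements follow from Theorem 4.1, since $[\alpha,9/8]$ is effectively closed for every left-computable $\alpha\in I$. ∎

Let $c_R$ be the optimal value of Problem $P_2(U)$. As in [6], the discrete problem carries a feasibility perturbation $\varepsilon^n$:

(5.3) $\quad c^n:=\min\{G_0^n(r^n):\ r^n\in R^n,\ G_1^n(r^n)\le\varepsilon^n\}.$

By (5.1), perturbations of size at least $C^2(h^n)^2$ keep an approximation of an optimal control feasible. This is the property used in [6, Theorem 3.4].

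**Theorem 5.3** There is a control set $U$ for which Problem $P_2(U)$ is feasible and the following hold.

(i) No algorithm computes $c_R$ to prescribed accuracy, and the set of admissible states is not approximable.

(ii) For every shape regular sequence of meshes with $h^n\to0$, there is a constant $C_0$ such that, if $C_0(h^n)^2\le\varepsilon^n\to0$, then $c^n\to c_R$ and

(5.4) $\quad \lim_{n\to\infty}\ (c_R-c^n)/\omega(h^n)=\infty$ for every computable rate $\omega$.

The distance from any discrete optimal state to the set of admissible states is at least $(c_R-c^n)/8$.

**Proof.** For $i,j\ge0$, if the $i$-th program returns a rational on input $j$, remove from $I$ the open interval of radius $2^{-i-j-7}$ about that rational. The total length removed is at most $1/16$. The remaining set $Z$ is therefore nonempty and effectively closed. For every computable sequence of rationals $(t_j)$, there is $\gamma>0$ with

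(5.5) $\quad \operatorname{dist}(t_j,Z)\ge\gamma\,2^{-j}$ for all $j$.

Choose $U$ with $Z(U)=Z$.

(i) By (5.5), no algorithm produces rationals within $4^{-j}$ of $Z$ for all $j$. The expression (4.1) is $8$-Lipschitz in $y\in L^2$, and it takes computable rational values on rational piecewise polynomials. Both assertions follow.

(ii) Put $V(\delta):=\min\{G_0(r):G_1(r)\le\delta^2\}$. This function is nonincreasing, and $V(\delta)\to c_R$ as $\delta\to0$ by compactness.

For rational $\delta>0$, let $m:=\min Z_{\delta/3}$, in the notation of the previous proof. By (5.1),
$$V(\delta)-\delta/3\le m\le c_R+\delta/3.$$
We can compute a rational $t(\delta)\in[m-2\delta/3,\,m-\delta/3]$. It satisfies $V(\delta)-\delta\le t(\delta)\le c_R$.

Let $\omega$ be a computable rate. We may suppose that its sequence $(\delta_j)$ is strictly decreasing, with $\delta_j\le4^{-j}$. Apply (5.5) to $t_j:=t(\delta_{j+1})$. Since $t_j\le c_R\in Z$, we obtain, for $\delta_{j+1}<h\le\delta_j$,
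$$c_R-V(h)\ \ge\ c_R-V(\delta_{j+1})\ \ge\ c_R-t_j-\delta_{j+1}\ \ge\ \gamma2^{-j}-4^{-j}.$$
For such $h$, both $h$ and $\omega(h)$ are at most $4^{-j}$. Hence, for every constant $C'$,

(5.6) $\quad \big(c_R-V(h)-C'h\big)/\omega(h)\to\infty$ as $h\to0$.

Now let $C$ be the constant in (5.1) for the given meshes, and put $C_0:=(C+1)^2$. Then (5.1) gives
$$V\big(\sqrt{\varepsilon^n}+Ch^n\big)-Ch^n\ \le\ c^n\ \le\ V(h^n)+Ch^n.$$
This proves $c^n\to c_R$ and, with (5.6), proves (5.4). The last assertion follows from the Lipschitz bound in (i), since admissible states have cost at least $c_R$. ∎

**Remark.** Part (ii) does not require the meshes or the perturbations to be computable. Part (i) covers every other choice made by an algorithm, including adaptive meshes and the minimum feasibility procedure of [6].

## 6 Conditional descent and penalty methods

We apply the progressively refining method of [6, Section 4, Version B] to Problem $P_1$ on the uniform meshes, starting from $\frac12(\delta_{-1}+\delta_1)$.

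On mesh $n$, at the current control $r$, choose an elementwise Dirac control $r'$ with values $\pm1$ that minimizes the directional derivative $d:=DG_0^n(r,r'-r)$. Ties are resolved in favor of $+1$. If $|d|\le4^{-n}$, record $r^n:=r$ and refine the mesh. Otherwise replace $r$ by $r+\alpha(r'-r)$, where $\alpha$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ that lowers the cost by at least $\alpha|d|/2$. Each mesh is left after finitely many steps, by the first part of the proof of [6, Theorem 4.1].

**Theorem 6.1** With the data of Theorem 3.1, the recorded controls satisfy $G_0^n(r^n)=O((h^n)^2)$, and all their accumulation points are optimal. Their discrete states nevertheless satisfy (5.2) for every computable rate.

**Proof.** By convexity and the stopping rule,
$$G_0^n(r^n)\le\min G_0^n+4^{-n}=O((h^n)^2).$$
Lemma 5.1 gives $G_0(r^n)\to0$, so the accumulation points are optimal. Every step of the method uses only rational arithmetic, so $(y^n)$ is a computable sequence of rational piecewise polynomials. If (5.2) failed, $\mathcal Y$ would be approximable. ∎

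For the planar problem, the penalty used in [6] is slow even before discretization.

**Theorem 6.2** With $U$ as in Theorem 5.3, let $c(M):=\min_R\,[G_0+\frac M2G_1^2]$. As $M\to\infty$, we have $c(M)\to c_R$ and $(c_R-c(M))/\omega(1/M)\to\infty$ for every computable rate $\omega$.

**Proof.** We have $c(M)\le c_R$. Since $G_0$ is bounded, accumulation points of the penalized minimizers are admissible, which gives $c(M)\to c_R$. For $M\ge1$, a control attaining $V(1/M)$ shows that $c(M)\le V(1/M)+1/M$. Now apply (5.6). ∎

**Remark.** In both examples the state equation has full $H^2$ regularity, and every optimal state is produced by a classical control. The slow convergence comes from degeneracy: the cost (3.1) is not coercive, and the constraint (4.2) has no Slater point. A computable rate for the class of [6] therefore needs an additional assumption that excludes these examples. We have not settled whether such examples exist in one dimension, or for convex problems in two.
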